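# A SHORT CONVERGENCE PROOF FOR A MULTIMODEL TRUST-REGION METHOD FOR EQUALITIES AND INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem of Dennis, El-Alem, and Williamson for their multimodel trust-region algorithm. The hypotheses are theirs: on an open convex set containing the iterates and trial points, the constraints are bounded and their Jacobian is bounded and Lipschitz continuous. The conclusion is also theirs: the gradient of the one-sided least-squares function tends to zero along the whole sequence of iterates. The same proof covers their single-model algorithm.

Two observations are used. The residuals omitted from the model are at most a constant times the radius, and a multiple of the objective minus the squared norm of its gradient never increases.

The generalized Cauchy step is taken to be a line minimizer, as in the original definition and analysis. The original pseudocode has an extra line that redirects this step. An example shows that the theorem is false if that line is executed without a safeguard.

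**Key words.** global convergence, multimodel algorithm, nonlinear inequalities, one-sided least squares, trust-region methods

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

This paper concerns the convergence of trust-region methods for the system

$$c_i(x)=0,\quad i\in E,\qquad c_i(x)\le 0,\quad i\in I, \tag{1.1}$$

where the functions $c_i:\mathbb R^n\to\mathbb R$ are continuously differentiable and $E$, $I$ partition $\{1,\dots,m\}$. Dennis, El-Alem, and Williamson [7] treat (1.1) by minimizing

$$\Phi(x)=\frac12\sum_{i\in E}c_i(x)^2+\frac12\sum_{i\in I}\max\{c_i(x),0\}^2. \tag{1.2}$$

Their multimodel algorithm discards violated inequalities whose linearizations are strictly satisfied at a generalized Cauchy point. The resulting model can therefore have the wrong value and the wrong gradient at the current iterate. Their main result [7, Theorem 8.6] is that $\nabla\Phi(x_k)\to0$ nonetheless, under the smoothness and boundedness assumptions recalled below. El-Alem, Abdel-Aziz, and El-Bakry [8] and Macconi, Morini, and Porcelli [9] later analyzed other trust-region methods for (1.1).

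The classical theory has two parts. Powell [10] combined the Cauchy decrease with the success of small steps to obtain a subsequence of gradients tending to zero. Thomas [13] and Shultz, Schnabel, and Byrd [12] obtained the full limit by summing the decrease over suitably chosen blocks of iterations; see also [4, Theorem 6.4.6]. The proof in [7] is of this kind, and the recent framework of Rieussec and Bastin [11] relies on the same argument. Curtis, Lubberts, and Robinson [6] avoid it, but for a method whose radius is tied to the gradient norm. These results of [6] and [11] assume that the model is exact to first order. Carter [2] allowed inexact gradients, and the fact that model errors of order $\Delta_k^2$ are harmless underlies the fully linear models of Conn, Scheinberg, and Vicente [5].

We simplify both the model analysis of [7] and the classical limit argument. First, a single bound on the discarded residuals replaces the three accuracy lemmas of [7] (Lemmas 8.1–8.3). Second, we observe that

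$$K\Phi(x_k)-\|\nabla\Phi(x_k)\|^2$$

is nonincreasing for an explicit constant $K$. The gradient norms therefore have a limit, and Powell's reasoning shows that it is zero. No balls, exit indices, or sums over blocks are needed, nor is a separate proof that some step is eventually accepted. We invoke no lemma of [7] and no general convergence theorem.

The second observation has relatives. Chen, Menickelly, and Scheinberg [3] use a potential built from the objective and the squared radius. In the analysis of stochastic gradient methods, convergence of the squared gradient norm is obtained by bounding its increments by a summable sequence; see Bottou, Curtis, and Nocedal [1, section 4.3]. We do not know of an earlier use of the monotone quantity above in trust-region theory.

Section 2 fixes notation, and section 3 proves that $\nabla\Phi$ is Lipschitz continuous. Section 4 states the algorithms, with the generalized Cauchy step defined as in [7, section 6.1 and (6.3)]. Section 5 proves the theorem. Section 6, on which the proof does not depend, compares that definition with the pseudocode in [7] and shows that one line of the pseudocode must be omitted or safeguarded. Section 7 contains closing remarks.

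## 2. Preliminaries.

Write $C=(c_1,\dots,c_m)^T$, and let $C'$ be its Jacobian, with rows $c_i'$. Let $W(x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $i\in E$ or $c_i(x)\ge0$, and $0$ otherwise. The derivative of $\frac12\max\{t,0\}^2$ is $\max\{t,0\}$, so

$$\Phi(x)=\tfrac12\|W(x)C(x)\|^2,\qquad \nabla\Phi(x)=C'(x)^TW(x)C(x). \tag{2.1}$$

We use the Euclidean norm and its induced matrix norm. The symbols $\Phi_k$, $C_k$, $C_k'$, and $W_k$ denote values at $x_k$, and $g_k=\nabla\Phi(x_k)$.

## 3. The continuity property.

Let $\Omega\subseteq\mathbb R^n$ be open and convex. The assumptions on the problem are those of [7, section 4], with positive constants $\gamma$, $b$, and $\beta$.

*Assumption 1.* $\|C'(x)-C'(y)\|\le\gamma\|x-y\|$ for all $x,y\in\Omega$.

*Assumption 2.* $\|C(x)\|\le b$ and $\|C'(x)\|\le\beta$ for all $x\in\Omega$.

Set $L=\gamma b+\beta^2$.

**Lemma 3.1.** *Under Assumptions 1 and 2, $\nabla\Phi$ is bounded on $\Omega$ and is Lipschitz continuous there with constant $L$.*

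*Proof.* Each component of $R=WC$ is either $c_i$ or $\max\{c_i,0\}$. Hence $\|R(x)\|\le b$ and $\|R(x)-R(y)\|\le\|C(x)-C(y)\|\le\beta\|x-y\|$. Thus $\|\nabla\Phi\|\le\beta b$, and the Lipschitz bound follows from

$$\nabla\Phi(x)-\nabla\Phi(y)=(C'(x)-C'(y))^TR(x)+C'(y)^T(R(x)-R(y)).\qquad\square$$

## 4. The algorithms.

We recall the multimodel algorithm of [7]. It starts from a point $x_0$ and a radius $\Delta_0>0$. The index $k$ counts all trial steps, accepted or not. If $g_k=0$, the algorithm stops. Otherwise it proceeds as follows.

### 4.1. Selecting the model.

Form $V_k(s)$ from $W_k$ by setting to zero the diagonal entries with $i\in I$ and $c_i(x_k)+c_i'(x_k)s<0$, and put

$$\Psi_k(s)=\tfrac12\|V_k(s)(C_k+C_k's)\|^2 .$$

Then $\Psi_k(0)=\Phi_k$ and, as in (2.1), $\nabla\Psi_k(s)=(C_k')^TV_k(s)(C_k+C_k's)$.

Let $d_k=-g_k/\|g_k\|$. The generalized Cauchy step $p_k$, written $s_k^{\rm gcp}$ in [7], is a minimizer of $\Psi_k$ on the segment $\{td_k:|t|\le\Delta_k\}$. It selects the convex quadratic model

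$$q_k(s)=\tfrac12\|\bar V_k(C_k+C_k's)\|^2,\qquad \bar V_k=V_k(p_k).$$

The functions $q_k$ and $\Psi_k$ have the same value and the same gradient at $p_k$.

### 4.2. Computing the trial step.

There are two cases.

(a) If $\|p_k\|=\Delta_k$ or $\nabla q_k(p_k)=0$, then $s_k=p_k$.

(b) Otherwise, let $z_k$ be the unconstrained minimizer of $q_k$ of least norm. If $\|z_k\|\le\Delta_k$, then $s_k=z_k$. If not, $s_k$ is the point of norm $\Delta_k$ on the segment from $p_k$ to $z_k$.

In both cases $\|s_k\|\le\Delta_k$ and, by convexity, $q_k(s_k)\le q_k(p_k)$.

### 4.3. Accepting the step and updating the radius.

Define

$$Ared_k=\Phi_k-\Phi(x_k+s_k),\qquad Pred_k=\Phi_k-q_k(s_k),\qquad \rho_k=\frac{Ared_k}{Pred_k}.$$

The parameters satisfy $0<\eta_1<\eta_2<\eta_3<\eta_4<1$ and $0<\alpha_1<1\le\alpha_2\le\alpha_3$. If $\rho_k\ge\eta_1$, the step is accepted and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. The next radius is

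$$\Delta_{k+1}=\begin{cases}
\alpha_1\|s_k\|,&\rho_k<\eta_1,\\
\min\{\Delta_k,\alpha_2\|s_k\|\},&\eta_1\le\rho_k<\eta_2,\\
\Delta_k,&\eta_2\le\rho_k<\eta_3,\\
\max\{\Delta_k,\alpha_2\|s_k\|\},&\eta_3\le\rho_k<\eta_4,\\
\max\{\alpha_2\Delta_k,\alpha_3\|s_k\|\},&\eta_4\le\rho_k.
\end{cases} \tag{4.1}$$

The single-model algorithm of [7] is obtained by taking $V_k(s)\equiv W_k$. The next section applies to both algorithms without change.

## 5. Convergence results.

We need the iteration to remain where Assumptions 1 and 2 hold.

*Assumption 3.* The point $x_0$ and all trial points $x_k+s_k$ lie in $\Omega$.

This is Assumption 3 of [7]. It also follows from Assumption 3′ of [7], in which $x_0\in\Omega$ is understood.

The first lemma is Powell's Cauchy estimate [10] in the present setting. It also shows, by induction, that every ratio $\rho_k$ is defined and every radius is positive.

**Lemma 5.1.** *Under Assumptions 1–3, if $g_k\ne0$ and $\Delta_k>0$, then $s_k\neq0$ and*

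$$Pred_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/L\}. \tag{5.1}$$

*Proof.* Let $t=\min\{\Delta_k,\|g_k\|/L\}$. Since $V_k(s)$ only deletes entries of $W_k$, and $\beta^2\le L$,

$$
\begin{aligned}
q_k(s_k)\le\Psi_k(p_k)\le\Psi_k(td_k)&\le\tfrac12\|W_k(C_k+tC_k'd_k)\|^2\\
&\le\Phi_k-t\|g_k\|+\tfrac12Lt^2\le\Phi_k-\tfrac12t\|g_k\|.
\end{aligned}
$$

This proves (5.1) and shows that $p_k\ne0$.

Hence $s_k=0$ could occur only in case (b), with $z_k=0$. Then $\nabla q_k(0)=0$, so $\nabla q_k(p_k)=A^TAp_k$ with $A=\bar V_kC_k'$. In case (b) the line minimizer $p_k$ is interior, so $0=p_k^T\nabla q_k(p_k)=\|Ap_k\|^2$. This gives $\nabla q_k(p_k)=0$, which case (b) excludes. $\square$

The second lemma bounds the amount by which the model can overestimate the reduction. The point is that a residual can be discarded only if it is small.

**Lemma 5.2.** *Under Assumptions 1–3, every trial step satisfies*

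$$Pred_k-Ared_k\le2L\Delta_k^2. \tag{5.2}$$

*Proof.* Let $e=(W_k-\bar V_k)C_k$. If $e_i\ne0$, then inequality $i$ was discarded, so $0<e_i=c_i(x_k)<-c_i'(x_k)p_k$. Therefore

$$\|e\|\le\|C_k'p_k\|\le\beta\Delta_k .$$

The decomposition $W_kC_k=\bar V_kC_k+e$ is orthogonal, so

$$
\begin{aligned}
Pred_k&=\tfrac12\|e\|^2-(W_kC_k-e)^TC_k's_k-\tfrac12\|\bar V_kC_k's_k\|^2\\
&\le-g_k^Ts_k+e^TC_k's_k+\tfrac12\|e\|^2\le-g_k^Ts_k+\tfrac32L\Delta_k^2 .
\end{aligned}
$$

Integrating $\nabla\Phi$ from $x_k$ to $x_k+s_k$ and using Lemma 3.1 gives $Ared_k\ge-g_k^Ts_k-\frac12L\Delta_k^2$. Subtracting proves (5.2). $\square$

We can now prove the main result, which contains Theorem 8.6 and Lemma 7.1 of [7].

**Theorem 5.3.** *Under Assumptions 1–3, each algorithm of section 4 either stops at a point with $\nabla\Phi(x_k)=0$ or generates an infinite sequence with*

$$\lim_{k\to\infty}\nabla\Phi(x_k)=0 .$$

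*Proof.* Suppose that the algorithm does not stop. Put $K=4L/\eta_1$. Let $\delta_k=\Delta_k$ if step $k$ is accepted, and $\delta_k=0$ otherwise.

The difference $\|g_k\|-\|g_{k+1}\|$ is at most $L\delta_k$ by Lemma 3.1, and it is trivially at most $\|g_k\|$. Using first $u^2-v^2\le2u(u-v)$, and then (5.1) with the acceptance test, we obtain for every $k$

$$\|g_k\|^2-\|g_{k+1}\|^2\;\le\;2\|g_k\|\min\{L\delta_k,\|g_k\|\}\;\le\;K(\Phi_k-\Phi_{k+1}). \tag{5.3}$$

Thus $\Phi_k$ and $K\Phi_k-\|g_k\|^2$ are both nonincreasing. They are bounded below, because $\Phi_k\ge0$ and $g_k$ is bounded. So both converge, and hence $\|g_k\|$ has a limit.

Suppose that this limit is positive. The right side of (5.3) tends to zero, so $\delta_k\to0$. By (4.1),

$$\Delta_{k+1}\le\alpha_1\Delta_k+\alpha_3\delta_k,$$

and since $\alpha_1<1$ it follows that $\Delta_k\to0$. For large $k$, (5.1) and (5.2) then give

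$$1-\rho_k\le\frac{4L\Delta_k}{\|g_k\|}\longrightarrow0 .$$

So for all large $k$ we have $\rho_k\ge\eta_2$, and therefore $\Delta_{k+1}\ge\Delta_k>0$. This contradicts $\Delta_k\to0$. $\square$

An unending run of rejected steps would keep $g_k$ constant and nonzero, so the theorem rules it out. This recovers Theorem 8.5 of [7]. It also shows that the conclusion is the same if only accepted steps are counted.

## 6. Computing the generalized Cauchy point.

In [7], $p_k$ is defined as in section 4.1, and that definition is used to derive the decrease estimate [7, Lemma 8.4]. A six-step routine for computing $p_k$ is also printed there, as Algorithm 6.2. Its first five steps agree with the definition, but the sixth does not.

### 6.1. Steps 1–5.

Let $\psi(t)=\Psi_k(td_k)$, a convex function. These steps apply Newton's method to $\psi'(t)=0$, starting at $t=0$ and truncating at $\Delta_k$. The function $\psi'$ is continuous and piecewise linear, and $\psi'(0)<0$. The slope used at $t$ is $\|V_k(td_k)C_k'd_k\|^2$, which is positive whenever $\psi'(t)\ne0$.

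For $t\ge0$ this slope is nonincreasing, because a discarded inequality stays discarded as $t$ grows. Thus $\psi'$ is concave there, and the iterates increase while keeping $\psi'\le0$. Each Newton step reaches a zero of $\psi'$, reaches $\Delta_k$, or discards another inequality. The process therefore ends after finitely many steps, at a minimizer of $\psi$ on $|t|\le\Delta_k$.

### 6.2. Step 6.

When $\bar V_k\ne W_k$, Step 6 replaces $p_k$ by the vector of the same length in the direction $-(C_k')^T\bar V_kC_k$. This can make $Pred_k$ negative, contrary to [7, section 6.4 and Lemma 8.4]. The following example shows that convergence itself can then fail.

*Example 6.1.* Take $n=2$, $I=\{1\}$, $E=\{2,3\}$, $x_0=0$, and $\Delta_0=2$. For $M\ge0$, prescribe

$$C_0=\begin{pmatrix}1\\1\\2\end{pmatrix},\qquad C_0'=\begin{pmatrix}1&-M\\0&M\\1&0\end{pmatrix}.$$

Then $g_0=(3,0)^T$, $p_0=(-2,0)^T$, and the inequality is discarded. Step 6 produces the boundary step

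$$s_0=-\frac{2}{\sqrt{4+M^2}}\,(2,M)^T .$$

Whether or not $\bar V_0$ is reevaluated at this step, $Pred_0$ is continuous in $M$, equals $5/2$ at $M=0$, and tends to $-\infty$ as $M\to\infty$. Fix $M$ so that $Pred_0=-1$.

Let $a=\sqrt{6+2\eta_2}$ and $\tau=(a-\sqrt{a^2-2})/4$. At the point $s_0$, prescribe the value $C=(-1,0,a)^T$ and the Jacobian with rows $0$, $0$, $\tau s_0^T$. Choose a polynomial map $C$ with these values and Jacobians at the two points.

Now $Ared_0=-\eta_2$, so $\rho_0=\eta_2$, $x_1=s_0$, and $\Delta_1=2$. At $x_1$ we have $d_1=-s_0/2$, and $\Psi_1(td_1)=\frac12(a-2\tau t)^2$ decreases on $[-2,2]$. Nothing is discarded, so $s_1=-s_0$, $Pred_1=1$, and $Ared_1=\eta_2$. Hence $x_2=x_0$ and $\Delta_2=\Delta_0$.

The iteration cycles between two nonstationary points, although all the assumptions hold with $\Omega=\{x:\|x\|<5\}$.

## 7. Concluding remarks.

Under Assumptions 1–3, the convergence of both algorithms of section 4 reduces to the Cauchy estimate (5.1), the error bound (5.2), and the monotonicity relation (5.3).

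Once Lemma 5.1 is established, the proof uses only three facts about the trial step: the bounds $0<\|s_k\|\le\Delta_k$, the estimate (5.1), and the relation $\bar V_k=V_k(p)$ for some $p$ with $\|p\|\le\Delta_k$. Replacing $\frac12$ in (5.1) by any fixed positive number changes only the constants. The theorem therefore holds for any subproblem solver with these properties. In particular, Step 6 may be kept at every iteration where it leads to a nonzero step with such a fraction of the Cauchy decrease, with the step of section 4 used otherwise.

## REFERENCES

[1] L. Bottou, F. E. Curtis, and J. Nocedal, *Optimization methods for large-scale machine learning*, SIAM Rev., 60 (2018), pp. 223–311.

[2] R. G. Carter, *On the global convergence of trust region algorithms using inexact gradient information*, SIAM J. Numer. Anal., 28 (1991), pp. 251–265.

[3] R. Chen, M. Menickelly, and K. Scheinberg, *Stochastic optimization using a trust-region method and random models*, Math. Program., 169 (2018), pp. 447–487.

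[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, PA, 2000.

[5] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points*, SIAM J. Optim., 20 (2009), pp. 387–415.

[6] F. E. Curtis, Z. Lubberts, and D. P. Robinson, *Concise complexity analyses for trust-region methods*, arXiv:1802.07843, 2018.

[7] J. E. Dennis, Jr., M. El-Alem, and K. Williamson, *A trust-region approach to nonlinear systems of equalities and inequalities*, SIAM J. Optim., 9 (1999), pp. 291–315.

[8] M. M. El-Alem, M. R. Abdel-Aziz, and A. S. El-Bakry, *A projected Hessian Gauss-Newton algorithm for solving systems of nonlinear equations and inequalities*, Int. J. Math. Math. Sci., 25 (2001), pp. 397–409.

[9] M. Macconi, B. Morini, and M. Porcelli, *Trust-region quadratic methods for nonlinear systems of mixed equalities and inequalities*, Appl. Numer. Math., 59 (2009), pp. 859–876.

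[10] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, O. Mangasarian, R. Meyer, and S. Robinson, eds., Academic Press, New York, 1975, pp. 1–27.

[11] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, arXiv:2606.30202, 2026.

[12] G. A. Shultz, R. B. Schnabel, and R. H. Byrd, *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM J. Numer. Anal., 22 (1985), pp. 47–67.

[13] S. W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, Ithaca, NY, 1975.
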